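# A SHORT CONVERGENCE PROOF FOR A MULTIPLICATIVE SCHWARZ ALGORITHM FOR COMPLEMENTARITY PROBLEMS WITH AN M-FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Short proofs are given of the convergence theorems of Jiang and Zeng for their multiplicative Schwarz algorithm. The algorithm applies to a solvable complementarity problem with a continuous M-function whose increments between ordered points are bounded above by an M-matrix. Its iterates converge monotonically from any super-solution or lower-solution. If the increments are also bounded below by an M-matrix, then, from any feasible initial value, each sweep contracts the error in a weighted max-norm by an explicit factor. This main result follows from one componentwise inequality and one maximum taken over the sweep, without weak regular splittings or comparison sequences.

2000 *Mathematics subject classification*: primary 90C33.

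*Keywords and phrases*: Schwarz algorithm, complementarity problem, M-function, projected fixed point, weighted max-norm.

## 1. Introduction

We first recall two notions (see [4, 9]). Inequalities, absolute values, maxima and minima of vectors are taken componentwise. Fix $\phi\in R^n$ and put $K=\{x\in R^n \mid x\ge\phi\}$.

**DEFINITION 1.1.** An *M-matrix* is an invertible real matrix $A=(a_{jl})$ with $a_{jl}\le0$ for $j\ne l$ and $A^{-1}\ge0$.

**DEFINITION 1.2.** An *M-function* on $K$ is a map $F:K\to R^n$ with two properties.

1. It is *inverse isotone*: $F(y)\le F(z)$ implies $y\le z$.
2. It is *off-diagonal antitone*: $F_j$ is nonincreasing in each variable other than the $j$th.

Let $F$ be a continuous M-function on $K$. The nonlinear complementarity problem asks for a vector $x$ with

$$x\ge\phi,\qquad F(x)\ge0,\qquad (x-\phi)^TF(x)=0. \tag{1.1}$$

Discretized obstacle problems are the standard examples. Throughout, we assume that (1.1) has a solution $x^*$.

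Schwarz algorithms for such problems have been studied in weighted max-norms by Zeng, Li and Fukushima [13], for the additive method and linear $F$, and by Xu, Huang, Xie and Sun [12], for a restricted additive method. Jiang and Zeng [7] introduced the multiplicative algorithm considered here. They obtained monotone convergence under the upper bound (2.1) below [7, Theorems 3.3 and 3.4]. Their main result [7, Theorem 4.12] is that the error contracts in a weighted max-norm when the lower bound (4.1) holds as well.

Their proof of that result has four stages. It shows that the algorithm preserves order, and then bounds errors of one sign by a product of block matrices. It estimates this product by a theorem of Benzi, Frommer, Nabben and Szyld [3] on weak regular splittings. Finally, it encloses a general iterate between two auxiliary ones.

The proof given here needs none of these stages. Each newly computed component satisfies a scalar fixed-point equation. Hence its weighted error is at most $\gamma$ times the largest weighted error occurring in the sweep, for an explicit $\gamma<1$, and the theorem follows at once. The same equation gives both monotone convergence theorems and the matrix bound of [7].

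The ingredients are classical. Projected fixed-point equations, and estimates of their errors in absolute value, are used for linear complementarity problems by Mangasarian [8] and Ahn [1]. Bounding a new component by the larger of two errors is a device from the theory of asynchronous iterations; see Baudet [2] and Frommer and Szyld [6]. Vigna [11] obtains an explicit factor of the same type as ours for pointwise relaxation of linear M-matrix systems. Our contribution is to show that these ideas apply directly to the overlapping block solves of [7] and replace the analysis there.

The sets of *super-solutions* and *lower-solutions* of (1.1) are

$$\overline S=\{x\in K\mid F(x)\ge0\},\qquad \underline S=\{x\in K\mid F_j(x)\le0\text{ whenever }x_j>\phi_j\}.$$

Their intersection is the solution set. The following comparison principle is of a known kind (compare [10] and [7, Lemma 1.4]). It is needed only for monotone convergence.

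**LEMMA 1.3.** *If $u\in\underline S$ and $v\in\overline S$, then $u\le v$. In particular, $x^*$ is the only solution of (1.1).*

**PROOF.** Put $z=\max\{u,v\}$, and use the fact that $F$ is off-diagonal antitone. If $u_j\le v_j$, then $z_j=v_j$, so $F_j(z)\le F_j(v)$. Otherwise $z_j=u_j>\phi_j$, so $F_j(z)\le F_j(u)\le0\le F_j(v)$. Thus $F(z)\le F(v)$, and inverse isotonicity gives $u\le z\le v$. □

Section 2 states the algorithm and its fixed-point form, Section 3 treats monotone convergence, and Section 4 proves the main theorem. Section 4 does not depend on Section 3.

## 2. The multiplicative Schwarz algorithm

From now on, as in [7], $A$ is an M-matrix such that

$$F(y)-F(z)\le A(y-z)\qquad\text{whenever } y\ge z\ge\phi. \tag{2.1}$$

Let $J_1,\dots,J_m$ be nonempty, possibly overlapping sets with union $\{1,\dots,n\}$. Let $R_i$ be the matrix that restricts a vector to its components in $J_i$, and put $A_i=R_iAR_i^T$.

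**ALGORITHM MSA** [7]. Choose $x^0\in K$. For $k=0,1,\dots$, perform a *sweep* consisting of the following substeps for $i=1,\dots,m$. With $x=x^{k+(i-1)/m}$, find $d$ such that

$$d\ge R_i(\phi-x),\quad A_id+R_iF(x)\ge0,\quad (d-R_i(\phi-x))^T(A_id+R_iF(x))=0, \tag{2.2}$$

and set $x^{k+i/m}=x+R_i^Td$.

We use three textbook facts [4, 5]: an M-matrix has positive diagonal entries, its principal submatrices are M-matrices, and a linear complementarity problem with an M-matrix has exactly one solution. Thus the algorithm is well defined, and by (2.2) all its iterates lie in $K$.

Write $A=D-B$, where $D$ is the diagonal part of $A$, so that $B\ge0$. For $x,y\in K$ define

$$G(x)=Ax-F(x),\qquad P(x,y)=\max\{\phi,\ D^{-1}(G(x)+By)\}.$$

Condition (2.1) says precisely that $G$ is isotone, that is, order preserving. Hence $P$ is continuous and isotone in both arguments.

**LEMMA 2.1.**

(a) *A vector $x\in K$ lies in $\overline S$ if and only if $P(x,x)\le x$, and in $\underline S$ if and only if $P(x,x)\ge x$. It solves (1.1) if and only if $P(x,x)=x$.*

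(b) *If substep $i$ takes $x$ to $y$, then*

$$y_j=P_j(x,y)\quad(j\in J_i),\qquad y_j=x_j\quad(j\notin J_i). \tag{2.3}$$

**PROOF.** By the definition of $P$,

$$y-P(x,y)=\min\{y-\phi,\ D^{-1}(F(x)+A(y-x))\}.$$

Taking $y=x$ gives (a). If $y=x+R_i^Td$, then $d-R_i(\phi-x)=R_i(y-\phi)$ and $A_id=R_iA(y-x)$. So (2.2) says that the minimum above vanishes on $J_i$, which gives (b). □

## 3. Monotone convergence

The two kinds of initial value can be treated together.

**LEMMA 3.1.** *Let substep $i$ take $x$ to $y$. If $x\in\overline S$, then $y\le x$ and $y\in\overline S$. If $x\in\underline S$, then $y\ge x$ and $y\in\underline S$.*

**PROOF.** Let $x\in\overline S$ and put $u=\max\{y-x,0\}$. For $j\in J_i$, Lemma 2.1 gives

$$y_j-x_j\le P_j(x,y)-P_j(x,x)\le(D^{-1}Bu)_j,$$

while $u_j=0$ for the other indices. Since $D^{-1}Bu\ge0$, it follows that $u\le D^{-1}Bu$, that is, $Au\le0$. As $A^{-1}\ge0$, we get $u\le0$, so $y\le x$. Consequently

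$$P(y,y)\le P(x,y)\le P(x,x)\le x. \tag{3.1}$$

The second vector in (3.1) agrees with $y$ on $J_i$, and the last agrees with $y$ off $J_i$. Hence $P(y,y)\le y$, that is, $y\in\overline S$.

For $x\in\underline S$, put $u=\max\{x-y,0\}$. Now $x_j-y_j\le P_j(x,x)-P_j(x,y)\le(D^{-1}Bu)_j$ on $J_i$, and as before $y\ge x$. Then (3.1) holds with its inequalities reversed, and $y\in\underline S$. □

**THEOREM 3.2.** *Assume (2.1), and let $\{x^k\}$ be generated by algorithm MSA.*

(a) *If $x^0\in\overline S$, then $x^k\in\overline S$ and $x^*\le x^{k+1}\le x^k$ for all $k$.*

(b) *If $x^0\in\underline S$, then $x^k\in\underline S$ and $x^k\le x^{k+1}\le x^*$ for all $k$.*

*In both cases $x^k\to x^*$.*

**PROOF.** By Lemma 3.1, the sequence $x^0,x^{1/m},x^{2/m},\dots$ is nonincreasing in $\overline S$ or nondecreasing in $\underline S$, respectively. By Lemma 1.3 it is bounded by $x^*$, from below or from above. This proves (a) and (b), and shows that the sequence has a limit $\bar x\in K$. Passing to the limit in (2.3) gives $\bar x_j=P_j(\bar x,\bar x)$ for $j\in J_i$ and every $i$. Therefore $\bar x$ solves (1.1), and $\bar x=x^*$. □

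## 4. The weighted max-norm bound

As in [7], we now assume in addition that an M-matrix $\dot A$ satisfies

$$\dot A(y-z)\le F(y)-F(z)\qquad\text{whenever } y\ge z\ge\phi. \tag{4.1}$$

Put $N=A-\dot A$. Conditions (2.1) and (4.1) together read

$$0\le G(y)-G(z)\le N(y-z)\qquad\text{whenever } y\ge z\ge\phi. \tag{4.2}$$

Taking $y-z$ to be a coordinate vector shows that $N\ge0$.

Fix any $w>0$ with $\dot Aw>0$. These are exactly the weights $w=\dot A^{-1}e$, $e>0$, used in [7]. Define

$$\|x\|_w=\max_j\frac{|x_j|}{w_j},\qquad \gamma=\max_j\left(1-\frac{(\dot Aw)_j}{a_{jj}w_j}\right).$$

Since $B+N=D-\dot A$ is nonnegative and $\dot Aw>0$,

$$D^{-1}(N+B)w\le\gamma w\qquad\text{and}\qquad0\le\gamma<1. \tag{4.3}$$

**LEMMA 4.1.** *For all $x,y,z\in K$,*

$$|P(x,y)-P(z,z)|\le D^{-1}\big(N|x-z|+B|y-z|\big).$$

**PROOF.** With $u=\max\{x,z\}$, inequality (4.2) gives

$$G(x)-G(z)\le G(u)-G(z)\le N(u-z)\le N|x-z|.$$

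By symmetry, $|G(x)-G(z)|\le N|x-z|$. The lemma follows, because taking the maximum with $\phi$ does not increase the absolute difference in any component. □

**THEOREM 4.2.** *Assume (2.1) and (4.1), and let $w$ and $\gamma<1$ be as above. For every $x^0\in K$, the errors $\epsilon^k=x^k-x^*$ of algorithm MSA satisfy*

$$\|\epsilon^{k+1}\|_w\le\gamma\|\epsilon^k\|_w\qquad(k=0,1,\dots).$$

**PROOF.** Fix $k$, and put

$$u^i=|x^{k+i/m}-x^*|\quad(0\le i\le m),\qquad r=\max_{0\le i\le m}\|u^i\|_w.$$

Since $x^*=P(x^*,x^*)$, equation (2.3) and Lemma 4.1 give

$$u^i_j\le\big(D^{-1}(Nu^{i-1}+Bu^i)\big)_j\quad(j\in J_i),\qquad u^i_j=u^{i-1}_j\quad(j\notin J_i). \tag{4.4}$$

Both $u^{i-1}$ and $u^i$ are at most $rw$. So, by (4.3), whenever component $j$ is updated, its new error is at most $\gamma rw_j$. A component not yet updated still has its initial error. Therefore

$$r\le\max\{\|u^0\|_w,\ \gamma r\},$$

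and since $\gamma<1$ this forces $r=\|u^0\|_w$. By the end of the sweep every component has been updated, so $\|u^m\|_w\le\gamma r=\gamma\|u^0\|_w$. □

This proves [7, Theorem 4.12]; if $\gamma=0$, any number in $(0,1)$ serves as the positive constant required there. Our factor does not depend on the sets $J_i$ or on their order.

The proof in [7] produces the factor $\|T\|_w$, the induced norm of

$$T=T_m\cdots T_1,\qquad T_i=I-R_i^TA_i^{-1}R_i\dot A.$$

This factor may be smaller than $\gamma$. It is not needed for Theorem 4.2, but it too can be read off from (4.4).

**COROLLARY 4.3.** *Under the assumptions of Theorem 4.2, $T\ge0$, $|\epsilon^{k+1}|\le T|\epsilon^k|$ for all $k$, and $\|T\|_w\le\gamma$.*

**PROOF.** If $v$ agrees with $u$ off $J_i$, then

$$R_i(Av-Nu)=A_iR_i(v-u)+R_i\dot Au=A_iR_i(v-T_iu). \tag{4.5}$$

Since $A_i^{-1}\ge0$ and $T_iu$ also agrees with $u$ off $J_i$, we have $v\le T_iu$ whenever the left side of (4.5) is nonpositive.

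This applies to $(u,v)=(u^{i-1},u^i)$ by (4.4), and gives $u^i\le T_iu^{i-1}$. It also applies when $u\ge0$ and $v$ is obtained from $u$ by setting the components in $J_i$ to zero, since the left side is then $-R_i(Bv+Nu)$. Thus $T_i\ge0$, and so $T\ge0$ and $u^m\le Tu^0$.

Finally, (4.5) with $v=T_iu$ shows that the nonnegative vectors $w,\ T_1w,\ T_2T_1w,\dots,Tw$ satisfy (4.4), with equality. The proof of Theorem 4.2 used nothing else about $u^0,\dots,u^m$. Hence $\|T\|_w=\|Tw\|_w\le\gamma$. □

**REMARK 4.4.** Under (2.1) and (4.1), the existence of $x^*$ need not be assumed. By Lemma 4.1 and (4.3), the map $x\mapsto P(x,x)$ is a contraction of the closed set $K$ in the norm $\|\cdot\|_w$. By Lemma 2.1(a), its unique fixed point is the solution of (1.1).

## References

[1] B. H. Ahn, 'Solution of nonsymmetric linear complementarity problems by iterative methods', *J. Optim. Theory Appl.* **33** (1981), 175–185.

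[2] G. M. Baudet, 'Asynchronous iterative methods for multiprocessors', *J. ACM* **25** (1978), 226–244.

[3] M. Benzi, A. Frommer, R. Nabben and D. B. Szyld, 'Algebraic theory of multiplicative Schwarz methods', *Numer. Math.* **89** (2001), 605–639.

[4] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences* (Academic Press, New York, 1979).

[5] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem* (Academic Press, Boston, MA, 1992).

[6] A. Frommer and D. B. Szyld, 'On asynchronous iterations', *J. Comput. Appl. Math.* **123** (2000), 201–216.

[7] Y. Jiang and J. Zeng, 'A multiplicative Schwarz algorithm for the nonlinear complementarity problem with an M-function', *Bull. Aust. Math. Soc.* **82** (2010), 353–366.

[8] O. L. Mangasarian, 'Solution of symmetric linear complementarity problems by iterative methods', *J. Optim. Theory Appl.* **22** (1977), 465–485.

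[9] J. Moré and W. C. Rheinboldt, 'On P- and S-functions and related classes of n-dimensional nonlinear mappings', *Linear Algebra Appl.* **6** (1973), 45–68.

[10] A. Tamir, 'Minimality and complementarity properties associated with Z-functions and M-functions', *Math. Program.* **7** (1974), 17–31.

[11] S. Vigna, 'Supremum-norm convergence for step-asynchronous successive overrelaxation on M-matrices', Preprint, 2014, arXiv:1404.3327.

[12] H. Xu, K. Huang, S. Xie and Z. Sun, 'Restricted additive Schwarz method for a kind of nonlinear complementarity problem', *J. Comput. Math.* **32** (2014), 547–559.

[13] J. P. Zeng, D. H. Li and M. Fukushima, 'Weighted max-norm estimate of additive Schwarz iteration scheme for solving linear complementarity problems', *J. Comput. Appl. Math.* **131** (2001), 1–14.
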